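\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\Ob}{\mathcal O}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{Relaxed uniform controllability of semidiscrete parabolic systems: the size of the remainder and the role of uniform analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable semidiscretizations, consistent of order $s$, of null controllable parabolic systems in Hilbert spaces. The controls lie in $L^q$, with $1/p+1/q=1$, and the control operator has degree of unboundedness $\gamma$. Labb\'e and Tr\'elat ($p=2$) and Nguyen ($p<2$) obtained a uniform $L^p$ observability inequality with a remainder $h^\beta$, for uniformly analytic schemes, $\gamma<1/p$ and small $\beta$. We prove it for uniformly differentiable schemes and all $1\le p<\infty$, $\gamma<1$ and $\beta<ps(1-\gamma)$. For self-adjoint schemes, every $\beta<ps(1-\gamma)T/T_0$ is allowed, where $T_0$ is the minimal control time. If $T_0=0$, every $\beta$ is allowed, and for uniformly analytic schemes a control cost $e^{a/t}$ gives a remainder $\exp(-b\log^2h)$. For $p\le2$, our thresholds for $\beta$ and $b$ are optimal in this class of schemes. If $p>1$, and either $\beta<ps(1-\gamma)$ or $T_0=0$, the discrete controls converge strongly to the null control of minimal $L^q$ norm. For polynomially bounded discrete generators, uniform differentiability is also necessary for a fixed power of $h$ to work in all times for every system with $T_0=0$. The results apply to finite element approximations of the heat equation with Dirichlet boundary control in convex polytopes.
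\end{abstract}

\section{Introduction}

Let $X$ and $U$ be Hilbert spaces, let $A$ generate an analytic semigroup on $X$, and let $B$ be a possibly unbounded control operator. We are interested in the system
\begin{equation}\label{sys}
\dot y=Ay+Bu,\qquad y(0)=y_0,
\end{equation}
with $u\in L^q(0,T;U)$, and in its approximations
\begin{equation}\label{sysh}
\dot y_h=A_hy_h+B_hu_h,\qquad y_h(0)=P_hy_0,
\end{equation}
on finite dimensional spaces. Suppose that \eqref{sys} is null controllable in time $T$. How small can $y_h(T)$ be made with controls that remain bounded as $h\to0$?

One can reach $y_h(T)=0$ for finite differences for the one dimensional heat equation \cite{LZ}, but in general not in the square \cite{Z}. One therefore looks for a \emph{relaxed} observability inequality
\begin{equation}\label{intro}
c\,\|e^{TA_h^*}\psi_h\|^p\le\int_0^T\|B_h^*e^{tA_h^*}\psi_h\|^p\,dt+\rho_h^{\,p}\,\|\psi_h\|^p ,\qquad \frac1p+\frac1q=1 .
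\end{equation}
By duality, it provides bounded controls with $y_h(T)=O(\rho_h)$.

There are two lines of work on \eqref{intro}. The first uses the structure of a particular equation and scheme. Discrete Carleman estimates give exponentially small remainders for finite differences with interior control \cite{BHL,BL}, and the moment method treats boundary control in Cartesian geometries \cite{AB}; see also the survey \cite{Bo}. Recently L\"u and Wang \cite{LW} obtained the remainder $\exp(-c\min\{h^{-4/5},(\delta t)^{-2/5}\})$ for the heat equation with interior control, discretized by $P_1$ finite elements and the backward Euler method.

The second line assumes only null controllability of \eqref{sys} and general approximation properties of the scheme. Let $s$ be the order of the scheme and $\gamma$ the degree of unboundedness of $B$. For uniformly analytic schemes, Labb\'e and Tr\'elat \cite{LT06} proved \eqref{intro} with $p=2$, $\gamma<1/2$ and $\rho_h^p=h^\beta$ for some $\beta>0$. Time discretizations were studied in \cite{EV} under the same restriction on $\gamma$. Nguyen \cite[Theorem 3]{N} treated $1\le p<2$ and $1/2\le\gamma<1/p$, for self-adjoint $A$. The proof in \cite{N} gives
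\[
\beta<s\,(1/p-\gamma).
\]
In both \cite{LT06} and \cite{N}, the controls converge weakly along a subsequence to some null control, and strong convergence is obtained under an additional boundedness assumption. The paper \cite{N} ends by asking what happens without uniform analyticity. We know of no later improvement of these abstract theorems.

This article belongs to the second line. We allow every $\gamma\in[0,1)$ and every $p\in[1,\infty)$. Put $\sigma=s(1-\gamma)$, and let $T_0$ be the minimal null control time of \eqref{sys}. For stable and consistent schemes we prove the following.
\begin{itemize}
\item Suppose only that $\sup_h\|A_he^{tA_h}\|<\infty$ for each $t>0$. Then \eqref{intro} holds for every $\beta<p\sigma$, and for every $\beta$ if $T_0=0$. In these ranges, if $p>1$, the whole family of discrete controls converges strongly to the null control of minimal $L^q$ norm.
\item If $A_h$ is self-adjoint, $p>1$, and \eqref{sys} is null controllable in a time $\tau<T$, one can take $\rho_h=(h^\sigma|\log h|^{1/q})^{T/\tau}$. The value $\tau=T$ is allowed if $\gamma<1/p$. For $1<p\le2$ this remainder is optimal in our class, including the logarithm.
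\item If the scheme is uniformly analytic and $T_0=0$, we compute a remainder from the cost of fast controls. A cost $e^{a/t}$ gives $\rho_h=\exp(-b\log^2h)$ for all $b<T\sigma^2/(4a)$. For $p\le2$ this threshold is optimal in our class.
\item If $\|A_h\|$ grows at most polynomially in $1/h$ and $\gamma>0$, the condition in the first item is necessary for a fixed power of $h$ to work in all times, for every control operator with $T_0=0$. Together with the first item, this answers the question of \cite{N}.
\end{itemize}
Our remainders are larger than those of the first line of work where the latter applies. The optimality results show that this cannot be avoided without more information on the system or the scheme.

Several tools are borrowed. The error estimates for rough data come from \cite{LT00,LT06}, and for smooth data we use the elliptic reconstruction of \cite{MN}. Iterating an inequality with a remainder over successive time intervals is the mechanism of \cite{LR,M,TWX}. Logarithmic convexity is classical \cite{BT}, and it is used for observability in \cite{PW}.

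Sections 2 and 3 recall the facts on null controllability and duality that we need. Section 4 contains the assumptions and the statements, and Section 5 the proofs. Section 6 treats the heat equation. An approximation lemma is proved in the Appendix.

\section{A short review on null controllability}

The spaces $X\neq\{0\}$ and $U$ are real Hilbert spaces. The operator $A$ generates an analytic semigroup $S(t)$ on $X$, and $B\in L(U,D(A^*)')$. We write $\Sigma(t)=S(t)^*$. Throughout, $1\le p<\infty$, $q$ is the conjugate exponent, and $L^p(a,b)$ stands for $L^p(a,b;U)$.

We do not assume that $B$ is admissible. The mild solution of \eqref{sys} is continuous with values in $D(A^*)'$, and $y(t)=0$ means that
\begin{equation}\label{null}
\langle y_0,\Sigma(t)\psi\rangle+\int_0^t\langle u(t-r),B^*\Sigma(r)\psi\rangle\,dr=0\qquad\text{for all }\psi\in D(A^*).
\end{equation}
We then call $u\in L^q(0,t)$ a null control of $y_0$. Let $K(t)\le\infty$ be the best constant in
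\begin{equation}\label{obs}
\|\Sigma(t)\psi\|\le K(t)\,\|B^*\Sigma(\cdot)\psi\|_{L^p(0,t)},\qquad\psi\in D(A^*).
\end{equation}
By the Hahn--Banach theorem and the uniform boundedness principle, every $y_0\in X$ has a null control in time $t$ if and only if $K(t)<\infty$. In that case $K(t)$ is the cost of null controls for data in the unit ball. If moreover $p>1$, each $y_0$ has a unique null control of minimal norm, because $L^q(0,t)$ is uniformly convex. The minimal time is
\[
T_0=\inf\{t>0:K(t)<\infty\}.
\]

Fix $\psi\ne0$ in $D(A^*)$. By analyticity $\Sigma(t)\psi$ never vanishes, and $B^*\Sigma(t)\psi$ is bounded on $[0,T]$. Hence there is $c_0>0$ such that
\begin{equation}\label{Klow}
K(t)\ge c_0\,t^{-1/p},\qquad 0<t\le T .
\end{equation}

\section{Duality}

The parameter $h$ runs over a subset of $(0,1)$ that accumulates at $0$. Let $X_h\subset X$ and $U_h\subset U$ be finite dimensional subspaces, and let $P_h$ be the orthogonal projection onto $X_h$. Let $A_h\in L(X_h)$ and $B_h\in L(U_h,X_h)$, and write $\Sigma_h(t)=e^{tA_h^*}$. The letters $C$ and $c$ denote positive constants independent of $h$.

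Given numbers $\rho_h>0$, we say that $\Ob(T,\rho_h)$ holds if, for all small $h$ and all $\psi_h\in X_h$,
\begin{equation}\label{O}
\|\Sigma_h(T)\psi_h\|\le C\Big(\|B_h^*\Sigma_h(\cdot)\psi_h\|_{L^p(0,T)}+\rho_h\|\psi_h\|\Big).
\end{equation}
This is \eqref{intro}. The inequality of \cite{LT06,N} is $\Ob(T,h^\alpha)$ with $\alpha=\beta/p$.

Let $p>1$ and $y_0\in X$. Following \cite{CGL,LT06,N}, consider
\[
J_h(\psi_h)=\frac1p\int_0^T\|B_h^*\Sigma_h(t)\psi_h\|^pdt+\frac{\rho_h^p}{p}\|\psi_h\|^p+\langle y_0,\Sigma_h(T)\psi_h\rangle .
\]
This functional is $C^1$, strictly convex and coercive on $X_h$. Let $\varphi_h$ be its minimizer, and put
\begin{equation}\label{uh}
g_h(t)=B_h^*\Sigma_h(t)\varphi_h,\qquad u_h(t)=\|g_h(T-t)\|^{p-2}g_h(T-t),
\end{equation}
with the convention $\|0\|^{p-2}0=0$. Let $y_h$ be the corresponding solution of \eqref{sysh}.

\begin{Proposition}\label{dual}
Let $p>1$. Then $y_h(T)=-\rho_h^p\|\varphi_h\|^{p-2}\varphi_h$, and $V_h:=-\langle y_0,\Sigma_h(T)\varphi_h\rangle$ satisfies
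\begin{equation}\label{V}
V_h=\|g_h\|_{L^p(0,T)}^p+\rho_h^p\|\varphi_h\|^p=\|u_h\|_{L^q(0,T)}^q+\rho_h^{-q}\|y_h(T)\|^q .
\end{equation}
If $\Ob(T,\rho_h)$ holds, then for small $h$ and all $y_0$
\begin{equation}\label{bounds}
\|u_h\|_{L^q(0,T)}\le C\|y_0\|,\qquad\|y_h(T)\|\le C\rho_h\|y_0\| .
\end{equation}
Conversely, if for small $h$ every $y_0$ has some control satisfying \eqref{bounds}, then $\Ob(T,\rho_h)$ holds.
\end{Proposition}

\begin{proof}
Every solution of \eqref{sysh} satisfies
\begin{equation}\label{green}
\langle y_h(T),\psi_h\rangle=\langle y_0,\Sigma_h(T)\psi_h\rangle+\int_0^T\langle u_h(T-t),B_h^*\Sigma_h(t)\psi_h\rangle\,dt .
\end{equation}
So the equation $\nabla J_h(\varphi_h)=0$ is the formula for $y_h(T)$. Testing it with $\varphi_h$ gives \eqref{V}. By \eqref{O} we have $V_h\le CV_h^{1/p}\|y_0\|$, and \eqref{bounds} follows. For the converse, take $y_0=\Sigma_h(T)\psi_h$ in \eqref{green}.
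\end{proof}

\section{The main results}

Fix $s>0$ and $\gamma\in[0,1)$, and put $\sigma=s(1-\gamma)$. Our basic assumptions are the following.

\medskip\noindent\textbf{(H1)} The semigroup $S(t)$ is analytic. We fix $\omega\ge0$ larger than its growth bound, and put $\hat A=A-\omega I$ and $\hat A_h=A_h-\omega I$.

\medskip\noindent\textbf{(H2)} $\|B^*\psi\|\le C\|\psi\|^{1-\gamma}\|\hat A^*\psi\|^\gamma$ for all $\psi\in D(A^*)$.

\medskip\noindent\textbf{(H3)} The scheme is stable and consistent:
\begin{itemize}
\item[(H3.1)] $\|e^{tA_h}\|\le Ce^{\omega t}$ for $t\ge0$, the operator $\hat A_h$ is invertible, and
\[
\|\hat A^{*-1}-\hat A_h^{*-1}P_h\|\le Ch^s ;
\]
\item[(H3.2)] $\|B^*\hat A^{*-1}-B_h^*\hat A_h^{*-1}P_h\|\le Ch^\sigma$ and $\|B_h^*\|\le Ch^{-\gamma s}$.
\end{itemize}
We shall also use one of two smoothing properties.

\medskip\noindent\textbf{(H4)} \emph{Uniform differentiability:} $\sup_h\|A_he^{tA_h}\|<\infty$ for each $t>0$.

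\medskip\noindent\textbf{(H5)} \emph{Uniform analyticity:} $\|A_he^{tA_h}\|\le C/t$ for $0<t\le1$.

\medskip
Under (H3.1), property (H5) implies (H4), and self-adjoint operators $A_h$ satisfy (H5) by the spectral theorem. By (H1) and (H2), $\|B^*\Sigma(t)\|\le Ct^{-\gamma}$ on bounded intervals. In particular, the solutions of \eqref{sys} belong to $L^q(0,T;X)$.

\begin{Remark}
The assumptions of \cite{LT06} and \cite{N} imply (H1)--(H5) for small $h$. Identify $X_h$ and $U_h$ with their images in $X$ and $U$. Then (H1), (H5) and stability are assumed there, and (H2) follows from the moment inequality. These papers take $B_h^*=Q_hB^*J$, where $Q_h$ is the orthogonal projection onto $U_h$, with $J=I$ in \cite{LT06} and $J=(-\hat A^*)^{1/2-\gamma}$ in \cite{N}. The bound on $\|B_h^*\|$ is \cite[(42)]{N}. Moreover,
\begin{align*}
B_h^*\hat A_h^{*-1}P_h-B^*\hat A^{*-1}={}&B_h^*(\hat A_h^{*-1}P_h-P_h\hat A^{*-1})\\
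&+Q_hB^*(JP_h-I)\hat A^{*-1}+(Q_h-I)B^*\hat A^{*-1},
\end{align*}
and the three terms are $O(h^\sigma)$ by \cite[(33), (36), (38), (42), (46)]{N}. Finally, the estimate in (H3.1) follows from \cite[(46)]{N} and $\|(I-P_h)\hat A^{*-1}\|\le Ch^s$. When $J=I$, the latter bound is \cite[(35)]{N}.

When $\gamma>1/2$, condition (35) of \cite{N}, namely $\|(I-JP_h)\psi\|\le Ch^s\|A^*\psi\|$, is degenerate if read literally. A weak cluster point $v$ of $P_h\psi$ satisfies $Jv=\psi$ and $\|v\|\le\|\psi\|$. So $A$ is bounded, and then $P_h=I$ for small $h$. Assumption (H3) avoids this difficulty; we check it in Section 6 with $\gamma=3/4$.
\end{Remark}

For a function $\cK:(0,T]\to(0,\infty]$, define the nondecreasing function
\[
\Phi_{\cK}(\lambda)=\lambda^{1/q}\inf_{0<t\le T}\cK(t)e^{\lambda t},\qquad\lambda>0 .
\]
Put $\ell_h=|\log h|^{1/q}$ if $p>1$, and $\ell_h=\log|\log h|$ if $p=1$. We can now state the main theorem.

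\begin{Theorem}\label{main}
Assume \textup{(H1)--(H3)}. Let $1\le p<\infty$ and $T>0$.
\begin{enumerate}
\item[(i)] Assume \textup{(H4)}, and let \eqref{sys} be null controllable in time $T/n$ for an integer $n\ge1$. Then $\Ob(T,h^\alpha)$ holds for all $0<\alpha<n\sigma$. In particular, it holds for all $\alpha>0$ if $T_0=0$.
\item[(ii)] Let the operators $A_h$ be self-adjoint, and let \eqref{sys} be null controllable in time $\tau$. Assume either that $\tau<T$, or that $\tau=T$ and $p\gamma<1$. Then $\Ob(T,\rho_h)$ holds with
\[
\rho_h=\big(h^\sigma\ell_h\big)^{T/\tau}.
\]
\item[(iii)] Assume \textup{(H5)} and $T_0=0$. For each $T'\in(0,T)$ there is $c_*>0$ such that $\Ob(T,e^{-T'\lambda_h})$ holds whenever $\lambda_h\to\infty$ and $h^\sigma\Phi_K(\lambda_h)\le c_*$ for small $h$. In particular, if $\limsup_{t\to0}t\log K(t)\le a$ with $0<a<\infty$, then $\Ob(T,\rho_h)$ holds with
\[
\rho_h=\exp(-b\log^2h)\qquad\text{for all }\ 0<b<\frac{T\sigma^2}{4a}.
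\]
\end{enumerate}
In each case, if $p>1$, the controls \eqref{uh} satisfy \eqref{bounds} with the stated remainder.
\end{Theorem}

\begin{Remark}
Let the scheme be self-adjoint, as in \cite{N}, and let \eqref{sys} be null controllable in time $T$. Then (i) and (ii) allow every $\beta<ps(1-\gamma)T/T_0$, for every $\gamma<1$. The theorem of \cite{N} also contains the bound $\|B_h^*\Sigma_h(\cdot)\psi_h\|_{L^p(0,T)}\le C\|\psi_h\|$. In its range $p\gamma<1$, this follows from \eqref{e3} below.
\end{Remark}

The next theorem concerns convergence. Unlike \cite[Proposition 1]{N}, it does not require $\varphi_h$ to be bounded. For $p=2$, the convergence of penalized controls is also discussed in \cite{Bo}.

\begin{Theorem}\label{conv}
Assume \textup{(H1)--(H4)} and $1<p<\infty$. Let \eqref{sys} be null controllable in time $T$, let $y_0\in X$, and define $u_h$ by \eqref{uh}.
\begin{enumerate}
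\item[(i)] Suppose that $\Ob(T,\rho_h)$ holds and $\rho_h\to0$. Then every sequence $h\to0$ has a subsequence along which $u_h$ converges weakly in $L^q(0,T)$, and every such limit $u$ is a null control of $y_0$. Under \textup{(H5)}, along the same subsequence, $y_h$ converges strongly in $L^q(0,T;X)$ to the trajectory associated with $u$.
\item[(ii)] Let $\rho_h=h^\alpha$ with $\alpha>0$, and assume that $\alpha<\sigma$ or $T_0=0$. Then $u_h$ converges strongly in $L^q(0,T)$, as $h\to0$, to the null control $\bar u$ of minimal norm. Moreover, $\|y_h(T)\|=o(h^\alpha)$.
\end{enumerate}
\end{Theorem}

For $p\le2$ we have matching lower bounds.

\begin{Theorem}\label{sharp}
Let $1\le p\le2$, $s>0$ and $0\le\gamma<1$. Let $\cK:(0,T]\to(0,\infty]$ be such that $\cK(T)<\infty$ and $t^{1/p}\cK(t)$ is nonincreasing. There exist a system and a Galerkin scheme satisfying \textup{(H1)--(H5)}, with $A$ and $A_h$ self-adjoint and $K\le\cK$ on $(0,T]$, such that
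\[
\Ob(T,\rho_h)\ \text{ and }\ h^\sigma\Phi_{\cK}(\lambda_h)\ge1\qquad\text{imply}\qquad\rho_h\ge c\,e^{-T\lambda_h}
\]
for small $h$. In particular, there are such examples with either of the following properties.
\begin{enumerate}
\item[(i)] The system is null controllable in a prescribed time $\tau\le T$, and $\Ob(T,\rho_h)$ implies $\rho_h\ge c\,(h^\sigma|\log h|^{1/q})^{T/\tau}$ for small $h$.
\item[(ii)] For a prescribed $a>0$ we have $\limsup_{t\to0}t\log K(t)\le a$, and $\Ob(T,e^{-b\log^2h})$ fails for all $b>T\sigma^2/(4a)$.
\end{enumerate}
\end{Theorem}

The last theorem identifies the condition that replaces uniform analyticity.

\begin{Theorem}\label{nec}
Let $1\le p<\infty$ and $0<\gamma<1$. Assume \textup{(H1)}, \textup{(H3.1)}, and $\|A_h\|\le Ch^{-s'}$ for some $s'>0$. Call $(U,B,U_h,B_h)$ eligible if it satisfies \textup{(H2)}, \textup{(H3.2)} and $T_0=0$. The following are equivalent.
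\begin{enumerate}
\item[(a)] Property \textup{(H4)} holds.
\item[(b)] For every eligible choice, $\Ob(T,h^\alpha)$ holds for all $T>0$ and all $\alpha>0$.
\item[(c)] For every eligible choice, there is $\alpha>0$ such that $\Ob(T,h^\alpha)$ holds for all $T>0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Property (H4) does not follow from (H3.1), and it is strictly weaker than (H5). Regard complex $\ell^2$ as a real space, and let $Ae_k=-ke_k$ for $k\ge1$. Let $N=\lceil1/h\rceil$, and let $X_h$ be the complex span of $e_1,\dots,e_N$. Put $A_he_k=-ke_k$ for $k<N$, and $A_he_N=(iN-d_N)e_N$ with $d_N\ge0$. Then (H3.1) holds with $s=1$. If $d_N=0$, then (H4) fails. If $d_N=\sqrt N$, then (H4) holds, but (H5) fails along $t=N^{-1/2}$.
\end{Remark}

\section{Proof of the main results}

Let $E_h=\hat A^{*-1}\hat A_h^*:X_h\to D(A^*)$. The next lemma is proved in the Appendix. Part (b) is essentially the approximation lemma of \cite{LT00,LT06,N}.

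\begin{Lemma}\label{approx}
Assume \textup{(H1)--(H3)}, and let $0<t\le T+1$.

\textup{(a)} For all $\psi_h\in X_h$,
\begin{multline}\label{smooth}
\|\Sigma_h(t)\psi_h-\Sigma(t)E_h\psi_h\|+\|B_h^*\Sigma_h(t)\psi_h-B^*\Sigma(t)E_h\psi_h\|\\
\le Ch^\sigma\|\hat A_h^{*2}\psi_h\| .
\end{multline}

\textup{(b)} If \textup{(H5)} holds, then
\begin{align}
\|\Sigma_h(t)P_h-\Sigma(t)\|&\le Ch^s/t,\label{e1}\\
\|B_h^*\Sigma_h(t)P_h-B^*\Sigma(t)\|&\le Ch^\sigma/t,\label{e2}\\
\|B_h^*\Sigma_h(t)\|&\le Ct^{-\gamma}.\label{e3}
\end{align}
\end{Lemma}

The restriction $\gamma<1/p$ in \cite{LT06,N} comes from integrating such estimates down to $t=0$. We avoid this by averaging or shifting in time before using \eqref{obs}. In what follows, $h$ is always sufficiently small.

\subsection{Proof of Theorem \ref{main}}

Let $\psi_h\in X_h\setminus\{0\}$, and write $\psi(t)=\Sigma_h(t)\psi_h$ and $g(t)=B_h^*\psi(t)$.

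\begin{proof}[Proof of (i)]
First let $n=1$ and $0<\alpha<\sigma$. Put $\eta=(\sigma-\alpha)/3$ and $\delta=h^\eta$, and fix an integer $m\ge\alpha/\eta$. Define
\begin{equation}\label{Mh}
M_h=\Big(\frac1\delta\int_0^\delta\Sigma_h(r)\,dr\Big)^2=\int_0^{2\delta}\kappa_\delta(r)\Sigma_h(r)\,dr ,
\end{equation}
where $\kappa_\delta$ is a probability density on $[0,2\delta]$. We have $A_h^*\int_0^r\Sigma_h=\Sigma_h(r)-I$. Therefore
\begin{equation}\label{Mest}
\|M_h\|\le C,\qquad\|\hat A_h^{*2}M_h\|\le C\delta^{-2},\qquad I-M_h=\delta A_h^*W_h ,
\end{equation}
where $W_h$ commutes with $A_h^*$ and $\|W_h\|\le C$.

Apply \eqref{obs} to $E_hM_h\psi_h$ and use \eqref{smooth}. Since
\[
B_h^*\Sigma_h(t)M_h\psi_h=\int_0^{2\delta}\kappa_\delta(r)g(t+r)\,dr
\]
and $h^\sigma\delta^{-2}\le h^\alpha$, Minkowski's inequality gives
\begin{equation}\label{s1}
\|M_h\psi(T)\|\le K(T)\|g\|_{L^p(0,T+2\delta)}+Ch^\alpha\|\psi_h\| .
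\end{equation}
It remains to remove $M_h$ on the left and the interval $(T,T+2\delta)$ on the right.

Since $A_h^{*j}\Sigma_h(T/2)=(A_h^*\Sigma_h(T/(2j)))^j$, property (H4) and stability show that, for each fixed $j$,
\begin{equation}\label{der}
\|A_h^{*j}\Sigma_h(t)\|\le C_j,\qquad T/2\le t\le T+1 .
\end{equation}
Thus $\|(I-M_h)^m\psi(T)\|\le C\delta^m\|\psi_h\|$. From the identity $I=(I-M_h)^m+\sum_{j=0}^{m-1}(I-M_h)^jM_h$ we obtain
\begin{equation}\label{s2}
\|\psi(T)\|\le C\|M_h\psi(T)\|+Ch^\alpha\|\psi_h\| .
\end{equation}

By (H3.2), the operators $B_h^*\hat A_h^{*-1}$ are uniformly bounded. So \eqref{der} gives $\|g^{(m)}(t)\|\le C\|\psi_h\|$ on $[T/2,T+1]$. The $m$-th backward difference of $g$ therefore satisfies
\[
\Big\|\sum_{j=0}^m(-1)^j\binom mj g(t-2j\delta)\Big\|\le C\delta^m\|\psi_h\|,\qquad T\le t\le T+2\delta .
\]
For $1\le j\le m$, the point $t-2j\delta$ lies in $[0,T]$. Hence
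\begin{equation}\label{s3}
\|g\|_{L^p(0,T+2\delta)}\le2^m\|g\|_{L^p(0,T)}+Ch^\alpha\|\psi_h\| .
\end{equation}
Together, \eqref{s1}, \eqref{s2} and \eqref{s3} prove $\Ob(T,h^\alpha)$.

For general $n$ and $\alpha<n\sigma$, the case just proved gives $\Ob(T/n,h^{\alpha/n})$. Thus
\[
\|\psi(jT/n)\|\le C\|g\|_{L^p(0,T)}+Ch^{\alpha/n}\|\psi((j-1)T/n)\|,\qquad1\le j\le n .
\]
Combining these $n$ inequalities proves (i).
\end{proof}

Parts (ii) and (iii) rest on a one-step estimate with explicit constants.

\begin{Lemma}\label{one}
Assume \textup{(H1)--(H3)} and \textup{(H5)}. There is $C_*$, independent of $h$, $t$, $\delta$ and $\psi_h$, such that for $0<t\le T$ with $K(t)<\infty$ and for $0<\delta\le1$,
\begin{equation}\label{step}
\|\psi(t+\delta)\|\le K(t)\|g\|_{L^p(\delta,t+\delta)}+C_*K(t)\,h^\sigma\,\Theta(t,\delta)\|\psi_h\| ,
\end{equation}
where $\Theta(t,\delta)=\big(\int_\delta^{t+\delta}r^{-p}dr\big)^{1/p}$.
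\end{Lemma}

\begin{proof}
Apply \eqref{obs} to $\Sigma(\delta)\psi_h\in D(A^*)$, and use \eqref{e1} and \eqref{e2}. This gives \eqref{step} with the additional term $Ch^s(t+\delta)^{-1}\|\psi_h\|$. That term has the required form, because $h^s\le h^\sigma$ and, by \eqref{Klow},
\[
(t+\delta)^{-1}\le t^{-1/p}\Theta(t,\delta)\le c_0^{-1}K(t)\Theta(t,\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Take $t=\tau$ and $\delta=1/|\log h|$. Then $\Theta(\tau,\delta)\le C\ell_h$, so the coefficient of $\|\psi_h\|$ in \eqref{step} is at most $C_1h^\sigma\ell_h$, for some $C_1\ge1$. Define $\lambda$ by
\[
e^{-\lambda\tau}=2C_1e^{\sigma/\tau}h^\sigma\ell_h .
\]
For small $h$ we have $h^\sigma\le e^{-\lambda\tau}<1$, so $0<\lambda\delta\le\sigma/\tau$. Also $e^{-\lambda T}=C\rho_h$. If $\|\psi(T)\|\le e^{-\lambda T}\|\psi_h\|$, then \eqref{O} holds. Assume the contrary.

Since $A_h$ is self-adjoint, $\|\psi(t)\|^2$ is a positive combination of real exponentials. Hence $f(t)=\log\|\psi(t)\|+\lambda t$ is convex. As $f(T)>f(0)$, we have $f\le f(T)$ on $[0,T]$ and $f\ge f(T)$ on $[T,\infty)$. In particular,
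\begin{equation}\label{logc}
\|\psi(T-r)\|\le e^{\lambda r}\|\psi(T)\|\quad(0\le r\le T),\qquad\|\psi(T+\delta)\|\ge e^{-\sigma/\tau}\|\psi(T)\| .
\end{equation}

If $\tau<T$, apply \eqref{step} with the initial value $\psi(T-\tau-\delta)$. By \eqref{logc},
\[
\|\psi(T)\|\le K(\tau)\|g\|_{L^p(0,T)}+C_1h^\sigma\ell_he^{\lambda(\tau+\delta)}\|\psi(T)\| .
\]
The last coefficient is at most $1/2$, so $\|\psi(T)\|\le2K(\tau)\|g\|_{L^p(0,T)}$.

If $\tau=T$ and $p\gamma<1$, then \eqref{e3} gives $\|g\|_{L^p(T,T+\delta)}\le C\delta^{1/p-\gamma}\|\psi(T)\|$. By \eqref{step} and \eqref{logc},
\[
e^{-\sigma/T}\|\psi(T)\|\le K(T)\|g\|_{L^p(0,T)}+\Big(C\delta^{1/p-\gamma}+\tfrac12e^{-\sigma/T}\Big)\|\psi(T)\| .
\]
Since $\delta\to0$, the last term can again be absorbed.
\end{proof}

\begin{proof}[Proof of (iii)]
We use many short steps, followed by one step of fixed length that compensates for their cost. Fix $\theta\in(0,1)$ and $\tau\in(0,1)$ such that $\theta(T-3\tau)\ge T'$. Choose $c_*>0$ so small that
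\[
2c_*C_*\,x^{1/p}e^{-x}\le\tfrac12e^{-\theta(x+1)}\qquad\text{for all }x\ge0 .
\]
Write $\lambda=\lambda_h\ge1$, and pick $t_h\in(0,T]$ with $\lambda^{1/q}K(t_h)e^{\lambda t_h}\le2\Phi_K(\lambda)$. Then
\begin{equation}\label{th}
h^\sigma\lambda^{1/q}K(t_h)\le2c_*e^{-\lambda t_h}.
\end{equation}
For each fixed $t\in(0,T]$, inequality \eqref{Klow} gives $c_0T^{-1/p}e^{\lambda t_h}\le2K(t)e^{\lambda t}$. Since $K(t)<\infty$ and $\lambda\to\infty$, it follows that $t_h\to0$. Thus $d_h:=t_h+1/\lambda\le\tau$ for small $h$.

Use \eqref{step} with $t=t_h$ and $\delta=1/\lambda$. We have $\Theta(t_h,1/\lambda)\le\lambda^{1/q}(\lambda t_h)^{1/p}$. By \eqref{th} and the choice of $c_*$,
\[
\|\psi(jd_h)\|\le K(t_h)\|g\|_{L^p(0,T)}+\tfrac12e^{-\theta\lambda d_h}\|\psi((j-1)d_h)\|,\qquad1\le j\le T/d_h .
\]
Iterate up to $N=\lfloor(T-2\tau)/d_h\rfloor$, and note that $Nd_h\ge T-3\tau$. With stability, this gives
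\[
\|\psi(T-2\tau)\|\le C\|\psi(Nd_h)\|\le CK(t_h)\|g\|_{L^p(0,T)}+Ce^{-T'\lambda}\|\psi_h\| .
\]
A last application of \eqref{step}, with $t=\delta=\tau$, yields
\[
\|\psi(T)\|\le K(\tau)\|g\|_{L^p(0,T)}+Ch^\sigma\|\psi(T-2\tau)\| .
\]
Since $h^\sigma K(t_h)\le2c_*$ by \eqref{th}, we obtain $\Ob(T,e^{-T'\lambda_h})$.

For the last assertion of (iii), choose $a'>a$ and $T'<T$ with $b<T'\sigma^2/(4a')$. The choice $t=\sqrt{a'/\lambda}$ shows that $\Phi_K(\lambda)\le\lambda e^{2\sqrt{a'\lambda}}$ for large $\lambda$. Hence $\lambda_h=(b/T')\log^2h$ satisfies $h^\sigma\Phi_K(\lambda_h)\to0$.
\end{proof}

The statement about the controls follows from Proposition \ref{dual}.

\subsection{Proof of Theorem \ref{conv}}

\begin{proof}
By (H3.1) and the Trotter--Kato theorem,
\begin{equation}\label{TK}
e^{tA_h}P_hy_0\to S(t)y_0\quad\text{uniformly on bounded intervals.}
\end{equation}

(i) The controls are bounded by \eqref{bounds}, so weakly convergent subsequences exist. Let $u_h\rightharpoonup u$. Given $\psi\in D(A^{*2})$, put $\psi_h=\hat A_h^{*-2}P_h\hat A^{*2}\psi$. Then $\psi_h$ and $\hat A_h^{*2}\psi_h$ are bounded, and
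\[
\hat A^*E_h\psi_h=\hat A_h^{*-1}P_h\hat A^{*2}\psi\to\hat A^*\psi .
\]
By \eqref{smooth}, $\Sigma_h(t)\psi_h\to\Sigma(t)\psi$ and $B_h^*\Sigma_h(t)\psi_h\to B^*\Sigma(t)\psi$ uniformly on $(0,T]$. Since $y_h(T)\to0$, the limit of \eqref{green} is \eqref{null} with $t=T$. The space $D(A^{*2})$ is dense in $D(A^*)$, so $u$ is a null control.

Now assume (H5). Let $\Lambda_h,\Lambda:L^q(0,T)\to L^q(0,T;X)$ be the Volterra convolution operators with kernels $(B_h^*\Sigma_h(t)P_h)^*$ and $(B^*\Sigma(t))^*$. By \eqref{e2} and \eqref{e3}, the kernels differ in norm by at most $C\min(h^\sigma/t,t^{-\gamma})$, which tends to $0$ in $L^1(0,T)$. Young's inequality gives $\|\Lambda_h-\Lambda\|\to0$. Each $\Lambda_h$ maps boundedly into $W^{1,q}(0,T;X_h)$, so it is compact. Hence $\Lambda$ is compact, and $\Lambda_hu_h\to\Lambda u$ strongly. With \eqref{TK}, this proves the convergence of the trajectories.

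(ii) By Theorem \ref{main}(i), $\Ob(T,h^\alpha)$ holds. So $V_h$, $\|g_h\|_{L^p(0,T)}$, $h^\alpha\|\varphi_h\|$ and $\|\Sigma_h(T)\varphi_h\|$ are bounded. Let $w(t)=\bar u(T-t)$ on $(0,T)$, extended by zero to $\mathbb R$. We claim that
\begin{equation}\label{claim}
r_h:=\langle y_0,\Sigma_h(T)\varphi_h\rangle+\int_0^T\langle w,g_h\rangle\,dt\longrightarrow0 .
\end{equation}
Let $\chi_h\in X_h$ satisfy $h^\sigma\|\hat A_h^{*2}\chi_h\|\to0$. Testing \eqref{null} for $\bar u$ with $E_h\chi_h$, and using \eqref{smooth}, we get
\begin{equation}\label{test}
\langle y_0,\Sigma_h(T)\chi_h\rangle+\int_0^T\langle w(t),B_h^*\Sigma_h(t)\chi_h\rangle\,dt\longrightarrow0 .
\end{equation}

\emph{Case $\alpha<\sigma$.} Take $\chi_h=M_h\varphi_h$, with $\eta$, $\delta$ and $M_h$ as in \eqref{Mh}. By \eqref{Mest}, $h^\sigma\|\hat A_h^{*2}\chi_h\|\le Ch^\eta$. The expression in \eqref{test} equals
\[
\langle M_h^*P_hy_0,\Sigma_h(T)\varphi_h\rangle+\int_0^{T+2\delta}\langle\kappa_\delta*w,g_h\rangle\,dt .
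\]
We have $M_h^*P_hy_0\to y_0$ by \eqref{TK}, and $\kappa_\delta*w\to w$ in $L^q(\mathbb R)$. By \eqref{s3}, $\|g_h\|_{L^p(0,T+2\delta)}$ is bounded. This proves \eqref{claim}.

\emph{Case $T_0=0$.} Now $\Ob(t,h^\alpha)$ holds for every $t>0$. Hence $\Sigma_h(t)\varphi_h$ is bounded as $h\to0$, for each fixed $t\in(0,T]$. By (H4), the same is true of $\hat A_h^{*2}\Sigma_h(t)\varphi_h$. Taking $t=T$, and using stability and the boundedness of $B_h^*\hat A_h^{*-2}$, we see that $g_h$ is bounded in $L^p(0,T+1)$. Fix $0<\delta<\min(1,T)$, and take $\chi_h=\Sigma_h(\delta)\varphi_h$ in \eqref{test}. With \eqref{TK} we obtain
\[
\limsup_{h\to0}|r_h|\le C\big(\|S(\delta)y_0-y_0\|+\|w(\cdot-\delta)-w\|_{L^q(\mathbb R)}\big),
\]
where $C$ does not depend on $\delta$. Letting $\delta\to0$ proves \eqref{claim}.

In both cases, \eqref{claim} and \eqref{V} give $V_h\le\|\bar u\|_{L^q}V_h^{1/p}+o(1)$. Therefore
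\[
\limsup_{h\to0}\Big(\|u_h\|_{L^q}^q+h^{-\alpha q}\|y_h(T)\|^q\Big)\le\|\bar u\|_{L^q}^q .
\]
By (i), each weak cluster point of $u_h$ is a null control. Its norm is at most $\|\bar u\|_{L^q}$, so it equals $\bar u$. It follows that $u_h\rightharpoonup\bar u$, that $\|u_h\|_{L^q}\to\|\bar u\|_{L^q}$, and that $h^{-\alpha}y_h(T)\to0$. Uniform convexity gives the strong convergence.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

\begin{proof}
Write $\Phi=\Phi_\cK$ and $c_1=T^{1/p}\cK(T)$. Since $\cK(t)\ge c_1t^{-1/p}$ and $e^x\ge x^{1/p}$, we have $c_1\lambda\le\Phi(\lambda)<\infty$. Let $k_0=\lceil1/T\rceil$, and let $X=U$ have an orthonormal basis $(e_k)_{k\ge k_0}$. Put
\[
Ae_k=-ke_k,\qquad Be_k=b_ke_k,\qquad b_k=e^2k/\Phi(k).
\]
The operator $B$ is bounded, so (H1) and (H2) hold with $\omega=0$.

\emph{The cost.} Fix $t\le T$ with $\cK(t)<\infty$, and let $t_k=\min(t,1/k)$. We have
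\[
\Phi(k)\le e\,k\,t_k^{1/p}\,\cK(t)e^{kt}.
\]
If $t\ge1/k$, this follows from the definition of $\Phi$. If $t<1/k$, it follows from $\Phi(k)\le e\,k\cdot k^{-1/p}\cK(1/k)$ and the monotonicity of $t^{1/p}\cK(t)$. Consequently,
\[
\Big(\int_0^tb_k^pe^{-pkr}dr\Big)^{1/p}\ge e^{-1}b_kt_k^{1/p}\ge\frac{e^{-kt}}{\cK(t)} .
\]
Let $\psi=\sum_k\psi_ke_k$. Since $p/2\le1$, the reverse Minkowski inequality gives
\[
\|B^*\Sigma(\cdot)\psi\|_{L^p(0,t)}^2=\Big(\int_0^t\Big(\sum_k\psi_k^2b_k^2e^{-2kr}\Big)^{p/2}dr\Big)^{2/p}\ge\frac1{\cK(t)^2}\sum_k\psi_k^2e^{-2kt}.
\]
Thus $K\le\cK$.

\emph{The scheme.} Let $N_h=k_0+\lceil h^{-s}/c_1\rceil$, and let $k_h$ be the least integer $k\ge k_0$ with $h^\sigma\Phi(k)\ge1$. Then $k_h\le N_h$. Put
\[
X_h=\operatorname{span}\{e_k:k\le N_h\},\qquad U_h=\operatorname{span}\{e_k:k<k_h\},
\]
and let $A_h$ and $B_h$ be the restrictions of $A$ and $B$. The error in (H3.1) is $1/(N_h+1)\le c_1h^s$. The error in (H3.2) is $\sup_{k\ge k_h}b_k/k\le e^2h^\sigma$. The remaining conditions are clear.

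The eigenvector $e_{k_h}\in X_h$ satisfies $B_h^*e_{k_h}=0$. So \eqref{O} forces $C\rho_h\ge e^{-Tk_h}$. If $h^\sigma\Phi(\lambda_h)\ge1$, then $k_h\le\lambda_h+k_0$, and the first assertion follows.

For (i), take $\cK(t)=\infty$ for $t<\tau$ and $\cK(t)=t^{-1/p}$ for $t\ge\tau$. Then $\Phi(\lambda)\ge T^{-1/p}\lambda^{1/q}e^{\lambda\tau}$. Define $\lambda_h$ by $e^{-\tau\lambda_h}=\varepsilon h^\sigma|\log h|^{1/q}$. Since $\lambda_h\sim\sigma|\log h|/\tau$, a small fixed $\varepsilon>0$ ensures $h^\sigma\Phi(\lambda_h)\ge1$ for small $h$.

For (ii), take $\cK(t)=t^{-1/p}e^{a/t}$. Then $\Phi(\lambda)\ge T^{-1/p}e^{2\sqrt{a\lambda}}$ for $\lambda\ge1$. It suffices to take $\lambda_h=(b'/T)\log^2h$ with $T\sigma^2/(4a)<b'<b$.
\end{proof}

\subsection{Proof of Theorem \ref{nec}}

\begin{proof}
Theorem \ref{main}(i) shows that (a) implies (b), and clearly (b) implies (c). Assume (c). Replacing $A$ and $A_h$ by $\hat A$ and $\hat A_h$ affects neither (a) nor (c), so we take $\omega=0$. Put $D_h=A^{*-1}-A_h^{*-1}P_h$.

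Choose $U=X$, $B=I$, $U_h=X_h$ and $B_h=(I-h^\sigma A_h)^{-1}$. Stability gives $\|B_h\|\le C$. The identity
\[
(B_h^*-I)A_h^{*-1}=h^\sigma B_h^*
\]
then gives (H3.2), and also $\|B_h^*\psi_h\|\le Ch^{-\sigma}\|A_h^{*-1}\psi_h\|$. In any time $t$, the function $u(r)=-S(r)y_0/t$ is a null control. So this choice is eligible.

Fix $t>0$. Below, the constants may depend on $t$, but the exponents do not. By (c),
\begin{equation}\label{n1}
\|\Sigma_h(t)\psi_h\|\le C\big(h^{-\sigma}\|A_h^{*-1}\psi_h\|+h^\alpha\|\psi_h\|\big),\qquad\psi_h\in X_h .
\end{equation}
Let $Z=\Sigma_h(t)P_h-P_h\Sigma(t)$ and $Y(r)=\Sigma_h(t-r)A_h^{*-1}P_h\Sigma(r)$. Then $A_h^{*-1}Z=Y(0)-Y(t)$. For $0<r\le t$,
\begin{align*}
Y'(r)&=-\Sigma_h(t-r)P_hD_hA^*\Sigma(r),\\
Y(r)-Y(0)&=\Sigma_h(t-r)\big[(A^{*-1}-D_h)(\Sigma(r)-I)+(I-\Sigma_h(r))A_h^{*-1}P_h\big].
\end{align*}
Hence $\|Y'(r)\|\le Ch^s/r$ and $\|Y(h^s)-Y(0)\|\le Ch^s$. It follows that $\|A_h^{*-1}Z\|\le Ch^s|\log h|$. Since $s-\sigma=\gamma s$, inequality \eqref{n1} gives
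\[
\|\Sigma_h(t)Z\|\le Ch^\varepsilon,\qquad\varepsilon=\min(\alpha,\gamma s/2)>0 .
\]
On $X_h$ we can write $W:=\Sigma_h(2t)=G+F$, where
\[
G=\Sigma_h(t)A_h^{*-1}P_hA^*\Sigma(t),\qquad F=\Sigma_h(t)Z+\Sigma_h(t)P_hD_hA^*\Sigma(t).
\]
These operators satisfy $\|A_h^*G\|\le C$ and $\|F\|\le Ch^\varepsilon$. Fix an integer $n\ge s'/\varepsilon$. We have
\[
W^n=\sum_{j=0}^{n-1}W^{n-1-j}GF^j+F^n,
\]
and $A_h^*$ commutes with $W$. Therefore
\[
\|A_h^*\Sigma_h(2nt)\|\le C+Ch^{n\varepsilon-s'}\le C
\]
for small $h$. For the other values of $h$, use $\|A_h\|\le Ch^{-s'}$. Since $t$ is arbitrary and $n$ does not depend on $t$, this is (H4).
\end{proof}

\section{Application to the heat equation}

\subsection{Dirichlet boundary control}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex polytope. Let $\Gamma_0$ be a nonempty relatively open subset of $\partial\Omega$, and let $\mu\ge0$. Consider
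\[
\dot y=\Delta y+\mu y\ \text{ in }(0,T)\times\Omega,\qquad y=\mathbf 1_{\Gamma_0}u\ \text{ on }(0,T)\times\partial\Omega .
\]
Here $X=L^2(\Omega)$, $U=L^2(\Gamma_0)$, $D(A)=H^2\cap H_0^1$ and $B^*\psi=-\partial_\nu\psi|_{\Gamma_0}$.

Let $X_h\subset H^1_0(\Omega)$ be the $P_1$ finite element spaces of a shape regular, quasi-uniform family of simplicial meshes. Let $U_h$ consist of the restrictions to $\Gamma_0$ of the functions that are constant on each boundary face of the mesh. The scheme is
\[
\int_\Omega\dot y_hv+\int_\Omega\nabla y_h\cdot\nabla v=\mu\int_\Omega y_hv-\int_{\Gamma_0}u_h\,\partial_\nu v,\qquad v\in X_h .
\]

\begin{Corollary}
There is $b=b(\Omega,\Gamma_0)>0$ such that $\Ob(T,e^{-bT\log^2h})$ holds for all $T>0$ and $1\le p<\infty$. If $1<q<\infty$, then for every $\beta>0$ and $y_0\in L^2(\Omega)$, the controls \eqref{uh} with $\rho_h^p=h^\beta$ converge in $L^q(0,T;L^2(\Gamma_0))$ to the null control of minimal norm.
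\end{Corollary}

\begin{proof}
Take $\omega=\mu$, $s=2$ and $\gamma=3/4$, so that $\sigma=1/2$. The multiplicative trace inequality and $H^2$ regularity give
\[
\|\partial_\nu\psi\|_{L^2(\partial\Omega)}^2\le C\|\nabla\psi\|\,\|\psi\|_{H^2}\le C\|\psi\|^{1/2}\|\Delta\psi\|^{3/2},
\]
which is (H2). The operator $\hat A_h$ is self-adjoint and negative definite, which gives stability and (H5).

Let $\psi=\hat A^{-1}f$ and $\psi_h=\hat A_h^{-1}P_hf$. The standard estimate
\[
\|\psi-\psi_h\|+h\|\nabla(\psi-\psi_h)\|\le Ch^2\|f\|
\]
gives (H3.1). Summing the scaled trace inequality over the boundary elements, we get
\[
\|\partial_\nu(\psi-\psi_h)\|_{L^2(\partial\Omega)}^2\le C\big(h^{-1}\|\nabla(\psi-\psi_h)\|^2+h\|\psi\|_{H^2}^2\big)\le Ch\|f\|^2 .
\]
Inverse inequalities give $\|B_h^*\|\le Ch^{-3/2}$. So (H3.2) holds.

It remains to prove $K(t)\le Ce^{a/t}$ for small $t$, with $a=a(\Omega,\Gamma_0)$. We may take $\mu=0$ and $q=\infty$, and we use the classical extension argument. Glue to $\Omega$ a small flat simplex whose base is compactly contained in $\Gamma_0$ and in the interior of a face. This produces a Lipschitz polyhedron $\Omega'$. In such a domain, the Dirichlet heat equation is null controllable from any ball by $L^\infty$ controls, with cost at most $e^{C/t}$ for $t\le1$ \cite[Theorems 1 and 3, Remarks 2 and 6]{AEWZ}. Choose the ball in $\Omega'\setminus\overline\Omega$.

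Let $y$ evolve freely on $(0,t/2)$, so that $\|y(t/2)\|_{L^\infty}\le Ct^{-d/4}\|y_0\|$. Extend $y(t/2)$ by zero to $\Omega'$, and steer it to zero during $(t/2,t)$. By the maximum principle, the controlled solution is bounded by $Ce^{a/t}\|y_0\|$. Its trace on $\partial\Omega$ obeys the same bound and vanishes outside $\Gamma_0$. By Green's formula, this trace is a null control in the sense of \eqref{null}. Theorems \ref{main}(iii) and \ref{conv}(ii) now apply.
\end{proof}

For Dirichlet control, the condition $\gamma<1/p$ requires $q>4$, so that $L^2$ controls are outside the scope of \cite{LT06,N}. For $q=6$, the range of \cite{N} is $\beta<1/6$, and the value $\beta=2$ is tested there numerically, for finite differences, without a supporting theorem.

\subsection{Pointwise control}

The ratio $T/T_0$ already appears for a standard scheme with a scalar control. Let $p=2$, and consider $\dot y=y_{xx}+u(t)\delta_{x_0}$ on $(0,1)$, with Dirichlet conditions and $x_0$ irrational. By \cite{D},
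\[
T_0=\limsup_{k\to\infty}\frac{-\log|\sin k\pi x_0|}{k^2\pi^2}.
\]
Use $P_1$ elements on the uniform mesh of size $h=1/n$, and place the control at the node $x_h$ nearest to $x_0$.

\begin{Corollary}
If $0<T_0<T$, then $\Ob(T,h^\alpha)$ holds for $\alpha<T/T_0$ and fails for $\alpha>T/T_0$.
\end{Corollary}

\begin{proof}
Take $\omega=0$, $s=2$ and $\gamma=1/2$, so that $\sigma=1$. We have $|\psi(x_0)|^2\le\|\psi'\|^2\le\|\psi\|\|\psi''\|$, which is (H2), and (H3.1) is standard. The Galerkin solution of $\psi''=f$ is exact at the nodes. So the error in (H3.2) is $|\psi(x_0)-\psi(x_h)|\le Ch\|f\|$, and $\|B_h^*\|\le Ch^{-1/2}$. Theorem \ref{main}(ii), with $\tau$ close to $T_0$, gives the first assertion.

Along a sequence $k\to\infty$ there are integers $j$ such that
\[
d_k:=|x_0-j/k|=e^{-(T_0+o(1))k^2\pi^2}.
\]
Let $n$ be the largest multiple of $k$ that is smaller than $1/(2d_k)$. Then $h\sim2d_k$ and $x_h=j/k$. The interpolant of $\sin k\pi x$ is an eigenvector of $A_h$ that vanishes at $x_h$. Its eigenvalue is $-(1+o(1))k^2\pi^2$, because $kh\to0$. Hence \eqref{O} forces $\rho_h\ge h^{T/T_0+o(1)}$ along this sequence.
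\end{proof}

\section*{Appendix: proof of Lemma \ref{approx}}

\begin{proof}
Multiplying the semigroups by $e^{-\omega t}$, we may take $\omega=0$. Put
\[
D_h=A^{*-1}-A_h^{*-1}P_h,\qquad F_h=B^*A^{*-1}-B_h^*A_h^{*-1}P_h .
\]
By (H3), $\|D_h\|\le Ch^s$, $\|F_h\|\le Ch^\sigma$ and $\|A_h^{*-1}\|\le C$.

(a) Let $\psi(t)=\Sigma_h(t)\psi_h$ and $v(t)=E_h\psi(t)$. Then
\[
v-\psi=D_hA_h^*\psi,\qquad B^*v-B_h^*\psi=F_hA_h^*\psi,\qquad A^*v=\dot\psi .
\]
The first two quantities are bounded in norm by $Ch^\sigma\|A_h^{*2}\psi_h\|$. Moreover $\dot v-A^*v=D_hA_h^{*2}\psi$, so
\[
v(t)-\Sigma(t)E_h\psi_h=\int_0^t\Sigma(t-r)D_h\Sigma_h(r)A_h^{*2}\psi_h\,dr .
\]
Call this vector $z$. It lies in $D(A^*)$, so $B^*z=\lim_{\varepsilon\to0}B^*\Sigma(\varepsilon)z$. Since $\|B^*\Sigma(r)\|\le Cr^{-\gamma}$ and $\gamma<1$, we get $\|z\|+\|B^*z\|\le Ch^s\|A_h^{*2}\psi_h\|$. This proves \eqref{smooth}.

(b) Complexify the spaces, and let $R(\zeta)=(\zeta-A^*)^{-1}$ and $R_h(\zeta)=(\zeta-A_h^*)^{-1}P_h$. By (H1), (H3.1) and (H5), the semigroups $e^{-t}\Sigma(t)$ and $e^{-t}\Sigma_h(t)$ are bounded analytic, uniformly in $h$. So there is $\vartheta\in(\pi/2,\pi)$ such that $\zeta R(\zeta)$ and $\zeta R_h(\zeta)$ are uniformly bounded on the sector $|\arg(\zeta-2)|\le\vartheta$. We have $R=-A^{*-1}(I-\zeta R)$ and $R_h=-(I-\zeta R_h)A_h^{*-1}P_h$. Therefore
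\[
R_h-R=(I-\zeta R_h)\,D_h\,(I-\zeta R).
\]
Hence $\|R_h-R\|\le Ch^s$ on the sector. Integrating $e^{\zeta t}(R_h-R)$ along its boundary gives \eqref{e1}.

Next,
\[
B_h^*\Sigma_h(t)P_h-B^*\Sigma(t)=B_h^*\big[\Sigma_h(t)P_h-A_h^{*-1}P_hA^*\Sigma(t)\big]-F_hA^*\Sigma(t).
\]
The bracket equals $\Sigma_h(t)P_h-\Sigma(t)+D_hA^*\Sigma(t)$, whose norm is at most $Ch^s/t$. Since $\|B_h^*\|\le Ch^{-\gamma s}$, we obtain \eqref{e2}.

Finally, if $t\le h^s$, then $\|B_h^*\Sigma_h(t)\|\le Ch^{-\gamma s}\le Ct^{-\gamma}$. If $t\ge h^s$, then $h^\sigma/t\le t^{-\gamma}$, and \eqref{e3} follows from \eqref{e2}.
\end{proof}

\section{Conclusion}

For stable and consistent schemes, relaxed uniform observability requires neither $\gamma<1/p$ nor uniform analyticity. Uniform differentiability is sufficient, and it is necessary in the sense of Theorem \ref{nec}. The remainder is governed by the order $s(1-\gamma)$, together with the minimal time or the small-time cost of the continuous system.

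Three points are not settled here. Our lower bounds concern $p\le2$, and for $p=1$ a power of $\log|\log h|$ separates Theorem \ref{main}(ii) from Theorem \ref{sharp}(i). For schemes that are not self-adjoint, null controllability in time $\tau$ gives only the exponents $\alpha<\sigma\lfloor T/\tau\rfloor$, and we do not know whether the integer part can be removed. Finally, when $T_0>0$ and $\alpha\ge\sigma$, we do not identify the weak limits of the controls with the control of minimal norm.

\end{document}
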